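\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\En}[1]{\left\|#1\right\|_{\mathcal E}}

\begin{document}

\title{Nearly Optimal Shadow Tomography at Every Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shadow tomography asks for the acceptance probabilities of $M$ known measurements on an unknown $D$-dimensional state, each to within $\eps$. We show that
$O\big(\eps^{-2}\log M\cdot(\log\log MD)^2\big)$
copies of the state suffice. This is the number of samples needed for a \emph{classical} distribution, times a doubly logarithmic overhead that does not grow as $\eps$ shrinks. With known results, it determines the sample complexity up to that overhead for all $M$, $D$ and $\eps$. The best previous general bounds were $O(\eps^{-2}\log^2M)$ and $\widetilde O(\eps^{-3}\log M\sqrt{\log D})$. Our main tool is a gentle search procedure that can be run $\eps^{-2}/\operatorname{polylog}M$ times, adaptively, on a single batch of $O(\eps^{-2}\log M)$ copies. It pairs each copy with the transpose of a known reference state, so that most of the measurement disturbance cancels.
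\end{abstract}

\section{Introduction}

A classical sample can be consulted as often as we like. That is why $O(\eps^{-2}\log M)$ samples from a distribution are enough to estimate the probabilities of $M$ events: we use the same data for every event and take a union bound. With a quantum state, the first question we ask can change the answer to the second. How many extra samples does that cost?

When Aaronson \cite{aar} posed this question, it was unclear whether any polylogarithmic number of copies would do. He showed that $\widetilde O(\eps^{-4}\log^4M\log D)$ copies of a $D$-dimensional state suffice. Later work, reviewed in Section \ref{RELATED}, has reduced the overhead relative to the classical bound to roughly the smaller of $\log M$ and $\sqrt{\log D}/\eps$. But in the setting that motivated the problem, with $N$ qubits and exponentially many measurements, that overhead is still a power of $N$. Here we bring it down to $O(\log^2N)$, even when $\eps$ is itself exponentially small.

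\subsection{Our Result}

\begin{problem}[Shadow Tomography \cite{aar}]\label{prob}
We are given descriptions of two-outcome measurements $E_1,\ldots,E_M$ on $\mathbb C^D$, and $k$ copies of an unknown mixed state $\rho$. With probability at least $1-\delta$, we must output $b_1,\ldots,b_M$ such that $|b_j-\Tr(E_j\rho)|\le\eps$ for every $j$.
\end{problem}

Throughout, $M,D\ge2$ and $0<\eps,\delta\le1/2$.

\begin{theorem}\label{main}
Problem \ref{prob} is solvable with
\[
k=O\left(\frac{\log M}{\eps^2}\cdot(\log\log MD)^2\cdot\log\frac1\delta\right)
\]
copies. The $O$ hides only an absolute constant.
\end{theorem}

For constant $\delta$, Aaronson \cite{aar} proved a lower bound of $\Omega(\min\{D^2,\log M\}/\eps^2)$, and full tomography uses $O(D^2/\eps^2)$ copies \cite{hhjwy,ow}. So the lower bound is tight, for all parameters, up to a factor $O((\log\log MD)^2)$.

We'll prove a sharper statement, in which a relative entropy takes the place of the dimension.

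\begin{theorem}\label{general}
Suppose we're promised that $S(\rho\|\sigma_0)\le\Lambda$, for a known full-rank state $\sigma_0$ and a known $\Lambda>0$. Then Problem \ref{prob} is solvable with
\[
k=O\left(\frac{\log M}{\eps^2}\cdot\log^2\Big(2+\Lambda\cdot\min\big\{\log^{12}M,\ \eps^{-2}\big\}\Big)\cdot\log\frac1\delta\right).
\]
\end{theorem}

Theorem \ref{main} follows by taking $\sigma_0=I/D$ and $\Lambda=\log D$. When $\Lambda=O(\log^{-12}M)$, the overhead disappears altogether, at every accuracy and in every dimension.

Let us also say what we don't achieve. We don't reach $O(\eps^{-2}\log M)$ for arbitrary states, and we don't improve the best dimension-independent bound. Also, our proof uses a minimax argument, so unlike Aaronson's procedure, ours is not fully explicit. We make no claim about running time.

\subsection{Techniques}

The procedure keeps a classical hypothesis $\sigma$, with the following invariant: \emph{some} state $\tau$ that agrees with $\rho$ on the list, to within $O(\eps)$, has small relative entropy $S(\tau\|\sigma)$. We shrink that relative entropy in two different ways.

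The first way is \emph{halving}. We let $\tau$ minimize a smoothed version of the largest error, plus a multiple of $S(\tau\|\sigma)$. A pretty good measurement on $m$ fresh copies then lets us move $\sigma$ and double the weight on the entropy term, while the minimum rises by only $O(\log M/(\eps m))$. Thus $R$ halvings cost $O(R^2\eps^{-2}\log M)$ copies. But $\sigma$ is not guaranteed to be accurate until the relative entropy is about $\eps^2$. Halving alone would therefore incur an overhead of $\log^2(1/\eps)$, which is polynomial in the number of qubits when $\eps$ is exponentially small.

The second way covers the entire range from $1/\operatorname{polylog}M$ down to $\eps^2$ using a single batch. As in \cite{aar}, we repeatedly search for a measurement on which $\sigma$ is wrong, and then update $\sigma$. This takes nearly $1/\eps^2$ searches, and we can afford about as many copies as \emph{one} search needs. Intuitively, each search rotates the copies by a random angle of order $\eps$. So after a few searches, we'd expect the acceptance probabilities to have drifted by more than the error we're trying to detect.

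We allow the drift and subtract it off. Next to each copy of $\rho$ we place the transpose $\xi^T$ of a known state $\xi$, and we only measure averages of $E_j\otimes I-I\otimes E_j^T$. Whenever this rotates $\rho$ by a unitary $U$, it rotates $\xi$ by $U$ as well. What we subsequently see is $\Tr(E_jU(\rho-\xi)U^\dagger)$, whose drift is governed by the values of $\rho-\xi$ on \emph{nested commutators} of the $E_j$'s. We can make those values small in advance. This is cheap, since the precision required of a commutator loosens geometrically with its depth.

To make that intuition rigorous, we define a single operator $\Phi$ that sums high moments of all the nested commutators. We then prove that each search raises its expectation by a factor of only $1+\eps^2\operatorname{polylog}M$.

\subsection{Comparison with Related Work}\label{RELATED}

Take $\delta$ to be constant. The combination of gentle search with an online learner is due to Aaronson \cite{aar}, and we use the learner of Aaronson et al.\ \cite{achkn}. Aaronson and Rothblum \cite{ar} connected gentle measurement to differential privacy. B\u adescu and O'Donnell \cite{bo} used softened thresholds to obtain $\widetilde O(\eps^{-4}\log^2M\log D)$ copies, and Chen, O'Donnell, Pelecanos and Wright \cite{copw} obtained $\widetilde O(\eps^{-3}\log M\sqrt{\log D})$. Theorem \ref{general} improves on both bounds, though those procedures also handle adaptively chosen measurements, which ours doesn't.

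Among dimension-independent bounds, Sinha \cite{sinha} achieved $O(\eps^{-2}\sqrt M\log M)$, and \cite{copw} removed the logarithm. Then Jeronimo, Huang and Liu \cite{jhl}, and independently Grewal, Pelecanos, Spilecki, Tang and Wright \cite{gpstw}, achieved $O(\eps^{-2}\log^2M)$. These two papers are the closest to ours. Theorem \ref{main} is asymptotically better whenever $\log\log D=o(\sqrt{\log M})$. We use their theorem to choose $\xi$. We also take from them the integral form of the pretty good measurement, the idea of bounding its bias by an increment of information, and the passage from a prior to the worst case, which goes back to Harrow and Winter \cite{hw}.

The optimal $O(\eps^{-2}\log M)$ was already known at very high precision: for $\eps=O(D^{-12})$ by Chen, Li and Liu \cite{cll}, and for $\eps=O(1/D)$ by Pelecanos, Spilecki and Wright \cite{psw}. In that range their bounds remain the best. In a different direction, Li \cite{li} achieves polynomial time with $O(\eps^{-2}\log^5M)$ copies.

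Several other ingredients have precedents. Cancelling commutators against an auxiliary system is an old idea in measurement theory \cite{ak,tc}. King et al.\ \cite{kgkb} measure $\rho$ jointly with a known ``mimicking state'' for Pauli shadow tomography. Our halving step combines entropic smoothing \cite{nesterov} with the recentering and doubling of a regularizer, as in \cite{az}.

\section{Motivation}

Here is what Theorem \ref{main} says about the central example of \cite{aar}.

\begin{corollary}
Fix a finite gate set, and let $s\ge N\ge2$. Then $O(\eps^{-2}s\log^3s)$ copies of an $N$-qubit state suffice to estimate, with probability $2/3$, the acceptance probabilities of all circuits with at most $s$ gates to within $\eps$.
\end{corollary}

This holds because $\log M=O(s\log s)$. The earlier general bounds give $\widetilde O(s^2/\eps^2)$ or $\widetilde O(s\sqrt N/\eps^3)$.

The other applications in \cite{aar} improve in the same way. Consider, for instance, private-key quantum money with an $m$-bit key and $d$-qubit bills. A counterfeiter with unlimited time can learn a bill's acceptance probability under every key, to any fixed accuracy, from $O(m\log^2(m+d))$ copies. It can then prepare states that match those probabilities. The bound in \cite{aar} was $\widetilde O(dm^4)$.

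\section{Preliminaries}

Logarithms are natural unless marked otherwise. A two-outcome measurement is a matrix $0\preceq E\preceq I$. By doubling $M$, we assume that the list contains $I-E_j$ whenever it contains $E_j$. Then for any states $\rho,\sigma$,
\[
\En{\rho-\sigma}:=\max_j\Tr(E_j(\rho-\sigma))=\max_j|\Tr(E_j(\rho-\sigma))|.
\]

We write $S(A\|B)=\Tr A(\log A-\log B)$, also for unnormalized matrices and for probability vectors. We'll use three standard facts about $S$: it is jointly convex, it can't increase under a channel, and it satisfies Pinsker's inequality, which gives $\En{\rho-\sigma}^2\le S(\rho\|\sigma)/2$.

The \emph{update} of a full-rank state $\sigma$ by $E$ is the state $\sigma'\propto\exp(\log\sigma+\eps E)$. By the Golden--Thompson inequality,
$\log\Tr\exp(\log\sigma+\eps E)\le\log\Tr(\sigma e^{\eps E})\le\eps\Tr(E\sigma)+\eps^2$.
Hence, for every state $\tau$,
\begin{equation}\label{mmw}
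S(\tau\|\sigma)-S(\tau\|\sigma')\ge\eps\Tr(E(\tau-\sigma))-\eps^2.
\end{equation}

We use one recent result as a black box.

\begin{theorem}[{\cite[Theorem 1.2]{jhl}, \cite[Theorem 1.1]{gpstw}}]\label{known}
In every finite dimension, Problem \ref{prob} is solvable with $O(\eps^{-2}\log M\log(M/\delta))$ copies.
\end{theorem}

\section{Gentle Search Procedure}

Let $p$ be the least power of $2$ that is at least $128\log M$. Thus $p\ge128$ and $p=O(\log M)$. The goal of this section is the following.

\begin{theorem}\label{finish}
Let $\eps\le p^{-6}$, and let $\sigma$ be a known full-rank state. Suppose there exists a state $\tau$ with
\[
\En{\rho-\tau}\le\eps\qquad\text{and}\qquad S(\tau\|\sigma)\le p^{-12}.
\]
Then using $O(\eps^{-2}\log M)$ copies of $\rho$, we can output a state $\widehat\sigma$ such that $\En{\rho-\widehat\sigma}\le9\eps$ with probability at least $0.9$.
\end{theorem}

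For the rest of the section, assume $\eps\le p^{-6}$ and set
\[
n:=\lceil64p/\eps^2\rceil,\qquad\kappa:=p^4\eps^2,\qquad T:=\lfloor1/(2\kappa)\rfloor\ge1/(4\kappa).
\]
We'll run up to $T$ searches on the same $n$ copies.

\subsection{The Reference State}

A \emph{word} is either an index $j\in[M]$, which has length $1$, or a formal bracket $[u,v]$ of two words, which has length $|u|+|v|$. So words are binary trees with labeled leaves, and at most $(4M)^\ell$ of them have length $\ell$. Define
\[
E_{[u,v]}:=\tfrac i2(E_uE_v-E_vE_u).
\]
Every $E_w$ is Hermitian with norm at most $1$. Write $w\subseteq u$ if $w$ is the subtree at some node of $u$, possibly the root. We have
\begin{equation}\label{count}
\sum_w2^{|w|}4^{-p|w|}\le1,\qquad\qquad\sum_{w\subseteq u}2^{|w|}\le3\cdot2^{|u|}\quad\text{for every }u.
\end{equation}
The first sum is at most $\sum_{\ell\ge1}(8M4^{-p})^\ell$. The second is at most $3\cdot2^{|u|}-4$, by induction on $u$, using $2^a+2^b\le2^{a+b-1}+2$ for $a,b\ge1$.

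\begin{lemma}\label{reference}
Using $O(1/\eps^2)$ copies of $\rho$, with probability at least $0.95$ we can find a state $\xi$ such that
\begin{equation}\label{match}
|\Tr(E_w(\rho-\xi))|\le\eps\,p^{|w|-1}4^{-|w|}\qquad\text{whenever }|w|\ge2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\eps_\ell=\eps p^{\ell-1}4^{-\ell}$. Condition \eqref{match} is automatic for the lengths with $\eps_\ell\ge2$. For each of the finitely many other lengths $\ell\ge2$, apply Theorem \ref{known} to the measurements $(I+E_w)/2$ with $|w|=\ell$. Use accuracy $\eps_\ell/4$ and failure probability $2^{-\ell}/10$. Since $p\ge128$, the total number of copies is
\[
\sum_{\ell\ge2}O\left(\frac{\ell^2p^2}{\eps_\ell^2}\right)=O\Big(\frac1{\eps^2}\sum_{\ell\ge2}\ell^216^\ell p^{4-2\ell}\Big)=O\left(\frac1{\eps^2}\right).
\]
Let $\xi$ be any state that matches all the estimates to within their stated accuracies, or an arbitrary state if there is none. With probability at least $0.95$, the state $\rho$ itself matches them, and then \eqref{match} follows by the triangle inequality.
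\end{proof}

From now on, fix a $\xi$ satisfying \eqref{match}. Our quantum memory starts in the state
$\omega_\emptyset:=(\rho\otimes\xi^T)^{\otimes n}$,
which uses $n$ fresh copies of $\rho$. For any $D\times D$ matrix $A$, let
\[
G(A):=\frac1n\sum_{r=1}^n\big(A\otimes I-I\otimes A^T\big)^{(r)},
\]
where the $r$th term acts on the $r$th pair. Then $\Tr(G(A)\omega_\emptyset)=\Tr(A(\rho-\xi))$. Since $[A^T,B^T]=-[A,B]^T$, we also have
\[
[G(A),G(B)]=\tfrac1nG([A,B]).
\]
This identity is the reason for the transpose: the commutator of two differences is again a difference.

For the analysis only, define the Hermitian operators
\[
X_j:=\frac{G(E_j)-\Tr(E_j(\rho-\xi))\,I}{\eps}\quad(j\in[M]),\qquad
X_w:=\frac{G(E_w)}{\eps p^{|w|-1}}\quad(|w|\ge2).
\]
For all words $u,v$, they satisfy
\begin{equation}\label{lie}
[X_u,X_v]=-i\hbar X_{[u,v]},\qquad\text{where }\hbar:=\frac{2p}{n\eps}\le\frac\eps{32}.
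\end{equation}
We measure the damage to the memory by
\[
\Phi:=I+\sum_w2^{|w|}X_w^{2p}.
\]
The series converges absolutely, because $\|X_w\|\le2/(\eps p^{|w|-1})$ when $|w|\ge2$.

\begin{lemma}\label{initial}
$\Tr(\Phi\omega_\emptyset)\le2$.
\end{lemma}

\begin{proof}
Measuring $G(E_w)$ on $\omega_\emptyset$ yields an average of $n$ independent variables in $[-2,2]$. By Hoeffding's inequality, its deviation $Z$ from the mean satisfies $\Pr[|Z|\ge t]\le2e^{-nt^2/8}$. So
$\Ex Z^{2p}\le2\,p!\,(8/n)^p\le(\eps/2)^{2p}$.
Hence the $L^{2p}$ norm of the outcome of $X_w$ is at most $1/2$ when $|w|=1$. When $|w|\ge2$, it is at most $4^{-|w|}+p^{1-|w|}/2\le2^{-|w|}$, by \eqref{match}. In both cases $\Tr(X_w^{2p}\omega_\emptyset)\le4^{-p|w|}$. Now apply \eqref{count}.
\end{proof}

\subsection{Bounding the Damage}

We first need H\"older's inequality for operators that almost commute. The proof is an iterated Cauchy--Schwarz argument, of the kind used for chessboard estimates \cite{fils}.

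\begin{lemma}\label{holder}
Let $\mathcal Y$ be a norm-bounded set of Hermitian matrices. Suppose the commutator of any two members has the form $\zeta YY'$, with $Y,Y'\in\mathcal Y$ and $|\zeta|\le1/(16p^3)$. Then for all $\omega\succeq0$ and $Y_1,\ldots,Y_{2p}\in\mathcal Y$,
\[
|\Tr(\omega Y_1\cdots Y_{2p})|\le2\sup_{Y\in\mathcal Y}\Tr(\omega Y^{2p}).
\]
\end{lemma}

\begin{proof}
Call $|\Tr(\omega Y_1\cdots Y_{2p})|$ the \emph{value} of the product, and let $B$ be the supremum of all values. Swapping two adjacent factors changes a value by at most $B/(16p^3)$. Any reordering takes at most $2p^2$ swaps, so it changes the value by at most $\eta B$, where $\eta:=1/(8p)$.

Suppose a product has value at least $(1-\gamma)B$ and contains some $Y$ at least $a$ times, where $1\le a\le p$. Reorder it as $UV$, where $U$ and $V$ have $p$ factors each and $U$ contains $Y$ at least $a$ times. By Cauchy--Schwarz,
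\[
(1-\gamma-\eta)B\le|\Tr(\omega UV)|\le\frac{\Tr(\omega UU^\dagger)+\Tr(\omega V^\dagger V)}2\le\frac{\Tr(\omega UU^\dagger)+B}2.
\]
So the product $UU^\dagger$ contains $Y$ at least $2a$ times, and has value at least $(1-\gamma')B$, where $\gamma'+2\eta=2(\gamma+2\eta)$.

Starting from $a=1$, do this $\log_2(2p)$ times. We obtain
$\Tr(\omega Y^{2p})\ge(1-2p\gamma-4p\eta)B=(\frac12-2p\gamma)B$.
The initial $\gamma$ can be arbitrarily small, which proves the lemma.
\end{proof}

The next lemma is the heart of the argument. Note that the loss $\kappa$ is \emph{quadratic} in $\eps$.

\begin{lemma}\label{damage}
Let $j\in[M]$, and let $K$ be a positive multiple of $\exp(pX_j/2)$. Then
\[
\tfrac12(K^2\Phi+\Phi K^2)\succeq(1-\kappa)K\Phi K.
\]
\end{lemma}

\begin{proof}
Multiplying by $K^{-1}$ on both sides, it suffices to prove that
\begin{equation}\label{goal}
\tfrac12(K\Phi K^{-1}+K^{-1}\Phi K)\succeq(1-\kappa)\Phi.
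\end{equation}
Fix a word $w$, and let $w_0=w$ and $w_{a+1}=[j,w_a]$. By \eqref{lie},
\[
K^{\pm1}X_wK^{\mp1}=\sum_{a\ge0}\frac{(\mp ip\hbar/2)^a}{a!}X_{w_a}.
\]
Raise this to the power $2p$ and expand. The terms of total order $a$ are products of $2p$ operators $X_u$ with $u\supseteq w$, and the absolute values of their coefficients sum to $(p^2\hbar)^a/a!$. When we average over the two signs, the odd orders cancel. Therefore
\[
\Delta_w:=\tfrac12\big(KX_w^{2p}K^{-1}+K^{-1}X_w^{2p}K\big)-X_w^{2p}
\]
is a combination of such products, with absolute coefficients summing to at most
\[
\cosh(p^2\hbar)-1\le(p^2\hbar)^2\le\kappa/6.
\]

Let $\omega\succeq0$. We claim that each of these products $P$ satisfies
\begin{equation}\label{product}
|\Tr(\omega P)|\le2\sum_{u\supseteq w}\Tr(\omega X_u^{2p})+2\cdot4^{-p|w|}\Tr\omega.
\end{equation}
If $\eps\le4^{-|w|}$, apply Lemma \ref{holder} to $\mathcal Y=\{X_u:u\supseteq w\}\cup\{\sqrt\eps I\}$. Its hypothesis holds because
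\[
[X_u,X_v]=-\frac{i\hbar}{\sqrt\eps}\,X_{[u,v]}\cdot\sqrt\eps I\qquad\text{and}\qquad\frac\hbar{\sqrt\eps}\le\frac{\sqrt\eps}{32}\le\frac1{32p^3}.
\]
Since $\eps^p\le4^{-p|w|}$, this gives \eqref{product}. If instead $\eps>4^{-|w|}$, then $|w|\ge2$, and every $u\supseteq w$ satisfies
\[
\|X_u\|\le2\cdot4^{|w|}\cdot128^{1-|w|}\le2^{-|w|}.
\]
So $\|P\|\le4^{-p|w|}$, and \eqref{product} holds again.

Now sum over $w$ with weights $2^{|w|}$, using both parts of \eqref{count}:
\[
\sum_w2^{|w|}\,|\Tr(\omega\Delta_w)|\le\frac\kappa6\Big(6\sum_u2^{|u|}\Tr(\omega X_u^{2p})+2\Tr\omega\Big)\le\kappa\Tr(\omega\Phi).
\]
As $\omega$ was arbitrary, \eqref{goal} follows.
\end{proof}

\subsection{Searching Many Times}

Given a current hypothesis $\sigma'$, define
\[
Z_j:=\frac{G(E_j)-\Tr(E_j(\sigma'-\xi))\,I}\eps,\qquad K_j:=\exp\Big(\frac p2(Z_j-6I)\Big),\qquad W:=\sum_jK_j^2.
\]
These operators don't depend on $\rho$, so the procedure knows them. They are related to the $X_j$'s by
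\[
Z_j=X_j+e_jI,\qquad\text{where }e_j:=\Tr(E_j(\rho-\sigma'))/\eps
\]
is the error of the hypothesis on $E_j$, in units of $\eps$.

Informally, a search is a race in which each index $j$ fires at rate $K_j^2$, while a timer rings at rate $1/T$. Formally, on input $\omega$, let
\[
\widetilde\omega:=\int_0^\infty e^{-t/T}\,e^{-tW/2}\,\omega\,e^{-tW/2}\,dt.
\]
Differentiating the integrand shows that
\begin{equation}\label{lyap}
\omega=\tfrac1T\widetilde\omega+\tfrac12(W\widetilde\omega+\widetilde\omega W).
\end{equation}
The \emph{search} returns $j\in[M]$ with unnormalized post-measurement state $\omega^j:=K_j\widetilde\omega K_j$, or returns ``stop'' with unnormalized state $\omega^{\rm stop}:=\widetilde\omega/T$. These maps are completely positive, and by \eqref{lyap} their traces sum to $\Tr\omega$, so this is a valid measurement. Pairing \eqref{lyap} with $\Phi$ and applying Lemma \ref{damage} to each $K_j$ gives
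\begin{equation}\label{step}
\Tr(\Phi\omega^{\rm stop})+(1-\kappa)\sum_j\Tr(\Phi\omega^j)\le\Tr(\Phi\omega).
\end{equation}

\begin{proof}[Proof of Theorem \ref{finish}]
Find $\xi$ using Lemma \ref{reference}, and prepare $\omega_\emptyset$. Starting from the hypothesis $\sigma$, do the following at most $T$ times, always on the same memory.
\begin{itemize}
\item Run a search with the current hypothesis.
\item If it returns ``stop,'' output the current hypothesis and halt.
\item If it returns $j$, update the hypothesis by $E_j$.
\end{itemize}
If all $T$ searches return indices, we declare failure. The number of copies is $n+O(\eps^{-2})=O(\eps^{-2}\log M)$. We condition on \eqref{match}, and show that the remaining failure probability is at most $0.02$.

A \emph{history} $h$ is a sequence of returned indices. Let $\omega_h$ be the unnormalized memory state after $h$, so that $\Tr\omega_h$ is the probability of reaching $h$. We write $K_{h,j}$, $W_h$, $e_{h,j}$ for the quantities in the next search. In the sums below, $h$ ranges over histories of length less than $T$. Let $Q:=\sum_{h,j}\Tr\omega_{hj}\le T$ be the expected number of updates.

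After any number $t\le T$ of rounds, consider the sum of $\Tr(\Phi\,\cdot)$ over all branches, including those that have stopped. By \eqref{step} and Lemma \ref{initial}, it is at most $2(1-\kappa)^{-T}\le4$. Hence
\begin{equation}\label{sumA}
\sum_h\Tr(\Phi\omega_h^{\rm stop})\le4,\qquad\qquad\sum_{h,j}\Tr(\Phi\omega_{hj})\le4T.
\end{equation}
Directly from the definition of a search, we also have
\begin{equation}\label{sumB}
\sum_h\Tr(W_h\omega_h^{\rm stop})=\frac QT\le1,\qquad
\sum_{h,j}\Tr(K_{h,j}^{-2}\omega_{hj})=MT\sum_h\Tr\omega_h^{\rm stop}\le MT.
\end{equation}

\emph{The procedure rarely stops with a wrong answer.} Suppose the hypothesis after $h$ has error more than $9\eps$, so that $e_{h,j}>9$ for some $j$. Each eigenvalue $x$ of $X_j$ then satisfies $x\le-2$ or $x+e_{h,j}\ge7$. Therefore
\[
I\preceq4^{-p}X_j^{2p}+e^{-p}K_{h,j}^2\preceq4^{-p}\Phi+e^{-p}W_h.
\]
By \eqref{sumA} and \eqref{sumB}, the total probability of stopping at such histories is at most $4\cdot4^{-p}+e^{-p}<0.01$.

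\emph{The procedure rarely runs out of searches.} For all real $x$ and $z$, we have $x\le2+2\cdot4^{-p}x^{2p}$ and $z\ge5-e^{p(5-z)}$. Apply these to each eigenvalue $x$ of $X_j$, with $z=x+e_{h,j}$. This gives
\[
(e_{h,j}-2)I\succeq I-e^{-p}K_{h,j}^{-2}-2\cdot4^{-p}\Phi.
\]
On the other hand, by \eqref{mmw} and $\En{\rho-\tau}\le\eps$, the update by $E_j$ after $h$ lowers the relative entropy of $\tau$ to the hypothesis by at least $\eps^2(e_{h,j}-2)$. (That amount may be negative.) Since relative entropy is nonnegative, taking expectations yields
\[
\frac{S(\tau\|\sigma)}{\eps^2}\ge\sum_{h,j}(e_{h,j}-2)\Tr\omega_{hj}\ge Q-T\big(Me^{-p}+8\cdot4^{-p}\big),
\]
again by \eqref{sumA} and \eqref{sumB}. Now $S(\tau\|\sigma)\le p^{-12}$ and $\eps^2T\ge1/(4p^4)$. So the probability of making $T$ updates is at most
\[
\frac QT\le4p^{-8}+Me^{-p}+8\cdot4^{-p}<0.01.
\]
Including Lemma \ref{reference}, the total failure probability is less than $0.1$.
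\end{proof}

\section{Main Result}

It remains to produce a hypothesis $\sigma$ to which Theorem \ref{finish} applies.

Consider a prior $\mu$ on finitely many full-rank states $\rho_x$, and let $B_t:=\sum_x\mu_x\rho_x^{\otimes t}$. For $B\succ0$, the derivative of the matrix logarithm at $B$ is
\[
\mathcal T_B(A):=\int_0^\infty(B+sI)^{-1}A(B+sI)^{-1}ds.
\]
This map preserves positivity, is self-adjoint for the trace inner product, and sends $B$ to $I$. So the operators $N_y:=\mathcal T_{B_t}(\mu_y\rho_y^{\otimes t})$ form a measurement, the \emph{integral pretty good measurement} on $t$ copies. If $x\sim\mu$ and $y$ is its outcome on $\rho_x^{\otimes t}$, then self-adjointness says that $(x,y)$ and $(y,x)$ have the same distribution.

The following lemma is a version of the bias estimate behind \cite{jhl,gpstw}. We include a direct proof, based on Lieb's observation \cite{lieb} that a convex homogeneous function lies above its derivative at any point.

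\begin{lemma}\label{bias}
Let $\nu$ be any distribution on the same states, and let $A_t:=\sum_x\nu_x\rho_x^{\otimes t}$. Draw $x\sim\nu$, and let $y$ be the outcome of $\{N_y\}$ on $\rho_x^{\otimes t}$. Then for every two-outcome measurement $E$,
\[
S(A_{t+1}\|B_{t+1})-S(A_t\|B_t)\ge2\big(\Ex\Tr(E(\rho_x-\rho_y))\big)^2.
\]
\end{lemma}

\begin{proof}
For $E\in\{0,I\}$ this is just monotonicity of $S$, so assume otherwise. Let $F_1=E$ and $F_0=I-E$, and define the positive definite matrices
\[
A^a:=\sum_x\nu_x\Tr(F_a\rho_x)\rho_x^{\otimes t},\qquad B^a:=\sum_x\mu_x\Tr(F_a\rho_x)\rho_x^{\otimes t}.
\]
Measuring the last copy shows that $S(A_{t+1}\|B_{t+1})\ge\sum_aS(A^a\|B^a)$. Since $S$ is jointly convex and homogeneous of degree one, its tangent at $(A_t,B_t)$ gives
\[
S(A\|B)\ge\Tr A(\log A_t-\log B_t)+\Tr A-\Tr\big(A_t\mathcal T_{B_t}(B)\big)\qquad\text{for all }A,B\succ0.
\]
Let $u_a:=\Tr A^a=\Ex\Tr(F_a\rho_x)$ and $v_a:=\Tr(A_t\mathcal T_{B_t}(B^a))=\Ex\Tr(F_a\rho_y)$. Taking $A=A^a$ and $B=(u_a/v_a)B^a$, we get
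\[
S(A^a\|B^a)\ge\Tr A^a(\log A_t-\log B_t)+u_a\log(u_a/v_a).
\]
The right-hand sides sum to $S(A_t\|B_t)+S(u\|v)$, and $S(u\|v)\ge2(u_1-v_1)^2$ by Pinsker's inequality.
\end{proof}

Now fix $\lambda>0$. For $\beta>0$ and a full-rank hypothesis $\sigma$, define
\[
h(\Delta):=\frac1\lambda\log\sum_je^{\lambda\Tr(E_j\Delta)},\qquad
\psi_\beta(\rho,\sigma):=\min_\tau\Big\{h(\rho-\tau)+\frac1\beta S(\tau\|\sigma)\Big\},
\]
where $\tau$ ranges over states. Note that $h(\rho-\tau)\ge\En{\rho-\tau}\ge0$.

\begin{lemma}[Halving]\label{halving}
For every $\sigma$, $\beta$ and integer $m\ge1$, there is a measurement on $2m$ copies, whose outcome is a full-rank state $\sigma'$, such that for every $\rho$,
\[
\Ex\,\psi_{\beta/2}(\rho,\sigma')\le\psi_\beta(\rho,\sigma)+\frac{2\lambda}m.
\]
\end{lemma}

\begin{proof}
We first treat a prior $\mu$ as above. Let $\tau_x$ attain the minimum in $\psi_\beta(\rho_x,\sigma)$. It has full rank, since $h$ is smooth while the relative entropy has infinite slope at singular states. The first-order condition reads
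\[
\log\tau_x=\log\sigma+\beta\sum_j\theta_x(j)E_j-c_xI,\qquad\theta_x(j)\propto e^{\lambda\Tr(E_j(\rho_x-\tau_x))},
\]
where $c_x$ is a scalar and $\theta_x$ is a distribution on $[M]$. Split $\rho_x-\rho_y$ into $(\rho_x-\tau_x)-(\rho_y-\tau_y)$ and $\tau_x-\tau_y$. The two formulas above then give
\[
\sum_j(\theta_x(j)-\theta_y(j))\Tr(E_j(\rho_x-\rho_y))
=\frac{S(\theta_x\|\theta_y)+S(\theta_y\|\theta_x)}\lambda+\frac{S(\tau_x\|\tau_y)+S(\tau_y\|\tau_x)}\beta.
\]

Draw $x\sim\mu$. Given $x$, independently draw an index $J\sim\theta_x$ and the outcome $y$ of the integral pretty good measurement on $t$ copies. By the symmetry of $(x,y)$, the last identity implies
\begin{equation}\label{identity}
b_t:=\Ex\Tr(E_J(\rho_x-\rho_y))=\frac{\Ex\,S(\theta_x\|\theta_y)}\lambda+\frac{\Ex\,S(\tau_x\|\tau_y)}\beta.
\end{equation}

We claim that $b_t\le\lambda/(2m)$ for some $t<2m$. Let $A_t^j:=\Ex[\rho_x^{\otimes t}\mid J=j]$, and let $\chi_t:=\Ex\,S(A_t^J\|B_t)$ be the mutual information between $J$ and $t$ copies. Put $r_t:=\mathrm I(J;x)-\chi_t$. By data processing, $\mathrm I(J;y)\le\chi_t\le\mathrm I(J;x)$. Therefore
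\begin{equation}\label{residual}
0\le r_t\le\mathrm I(J;x)-\mathrm I(J;y)=\mathrm I(J;x\mid y)\le\Ex\,S(\theta_x\|\theta_y)\le\lambda b_t.
\end{equation}
Here the next-to-last step holds because the conditional law of $J$ given $y$ minimizes $\Ex\,S(\theta_x\|q_y)$ over all choices of $q_y$. The last step is \eqref{identity}.

Meanwhile, apply Lemma \ref{bias} with $E=E_j$ and with $\nu$ the law of $x$ given $J=j$. Averaging over $j$, and using Jensen's inequality and then \eqref{residual},
\[
r_t-r_{t+1}\ge2b_t^2\ge2r_t^2/\lambda^2.
\]
So $1/r_t$ grows by at least $2/\lambda^2$ per step, as long as $r_t$ stays positive. Hence $r_m\le\lambda^2/(2m)$, and
\[
\sum_{t=m}^{2m-1}2b_t^2\le r_m\le\frac{\lambda^2}{2m}.
\]
This proves the claim.

Measure that many copies, and output $\sigma'=\tau_y$. Using $\tau_x$ as a candidate in the new minimization, and then \eqref{identity},
\begin{equation}\label{average}
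\Ex\,\psi_{\beta/2}(\rho_x,\tau_y)\le\Ex\,h(\rho_x-\tau_x)+\frac2\beta\,\Ex\,S(\tau_x\|\tau_y)\le\Ex\,\psi_\beta(\rho_x,\sigma)+\frac\lambda m.
\end{equation}

Finally we remove the prior. Every $\tau_y$ lies in the compact set $\mathcal G$ of full-rank states proportional to $\exp(\log\sigma+\beta\sum_j\theta(j)E_j)$, where $\theta$ ranges over distributions. Each finite-outcome measurement on $2m$ copies with outputs in $\mathcal G$ defines a function
\[
\rho\mapsto\Ex\,\psi_{\beta/2}(\rho,\sigma')-\psi_\beta(\rho,\sigma).
\]
These functions form a convex set. They also share a Lipschitz constant in trace distance, since $\psi$ is $1$-Lipschitz in $\rho$ and bounded for $\sigma'\in\mathcal G$, while $\rho\mapsto\rho^{\otimes2m}$ is $2m$-Lipschitz.

Take any finite net of full-rank states. By \eqref{average}, for every prior on the net, one of our functions has average at most $\lambda/m$. By the separating hyperplane theorem, one of them is therefore below $3\lambda/(2m)$ at every point of the net. If the net is fine enough, that function is at most $2\lambda/m$ everywhere.
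\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorem \ref{general}]
It suffices to achieve error $9\eps$ with probability $0.8$. For then we can rescale $\eps$, repeat $O(\log(1/\delta))$ times on fresh copies, and output the median estimate for each $E_j$. With probability at least $1-\delta$, a majority of the runs are correct on the whole list, in which case so are the medians.

Let $R$ be the least positive integer such that $30\Lambda2^{-R}\le\max\{p^{-12},\eps^2\}$. Thus
\[
R=O\Big(\log\big(2+\Lambda\min\{\log^{12}M,\eps^{-2}\}\big)\Big).
\]
Set
\[
\alpha:=\frac\eps{30},\qquad\lambda:=\frac{\log M}\alpha,\qquad\beta_s:=\frac{2^{-s}\Lambda}\alpha,\qquad m:=\left\lceil\frac{2R\lambda}\alpha\right\rceil.
\]
Choosing $\tau=\rho$ shows that $\psi_{\beta_0}(\rho,\sigma_0)\le(\log M)/\lambda+\Lambda/\beta_0=2\alpha$. Apply Lemma \ref{halving} $R$ times in succession, on fresh copies, to obtain hypotheses $\sigma_1,\ldots,\sigma_R$. This uses $2mR=O(R^2\eps^{-2}\log M)$ copies, and ensures that
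\[
\Ex\,\psi_{\beta_R}(\rho,\sigma_R)\le2\alpha+\frac{2R\lambda}m\le3\alpha.
\]
By Markov's inequality, $\psi_{\beta_R}(\rho,\sigma_R)\le30\alpha=\eps$ with probability at least $0.9$. In that case the minimizer $\tau$ satisfies
\[
\En{\rho-\tau}\le\eps,\qquad S(\tau\|\sigma_R)\le\eps\beta_R=30\Lambda2^{-R}\le\max\{p^{-12},\eps^2\}.
\]

If $\eps>p^{-6}$, then Pinsker's inequality gives $\En{\rho-\sigma_R}\le2\eps$, and we output the values $\Tr(E_j\sigma_R)$. If $\eps\le p^{-6}$, we apply Theorem \ref{finish} with $\sigma=\sigma_R$, using $O(\eps^{-2}\log M)$ more copies, and output the values $\Tr(E_j\widehat\sigma)$. Either way, the error is at most $9\eps$ with probability at least $0.8$.
\end{proof}

\section{Open Problems}

\textbf{(1) The remaining overhead.} Do $O(\eps^{-2}\log M)$ copies always suffice? One factor of $R$ in our bound counts the halvings, and the other pays for the error they accumulate. Can the second be avoided? Also, can the threshold $p^{-12}$ in Theorem \ref{finish} be raised to a constant? That would leave an overhead depending on $D$ alone.

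\medskip\noindent\textbf{(2) Confidence.} Our bound is multiplicative in $\log(1/\delta)$. Can $\log M\cdot\log(1/\delta)$ be replaced by the classical $\log(M/\delta)$?

\medskip\noindent\textbf{(3) Explicit procedures.} Once the reference state is known, our search is given by a closed formula. The halving step isn't. Is there an explicit replacement for Lemma \ref{halving}, and can a nearly optimal number of copies be achieved in polynomial time?

\end{document}
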